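# Marginal effects in regression-spline random effects models with long panels and persistent regressors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the generalized least squares (GLS) tensor-product spline estimator of marginal effects in a nonparametric random effects model. The panel length $T$, the ratio of the variance components, and the range $\delta$ over which a unit's regressors move may all change with the number of units $n$. We find the exact order of the variance and show that the conditional bias has the order of the spline approximation error, with constants free of these three quantities. Asymptotic normality needs only uniformly integrable second moments. For fixed $T$, the number of basis functions may be $n^{1-c}$ for any $c\in(0,1)$, in place of $o(n^{1/2}/\log n)$. The results assume bounds on the marginal and within-unit joint densities of the regressors. When $\delta\to0$, the bias bound also needs a Hölder condition on these densities and holds at interior points. If the number of knots that balances bias and variance meets our growth condition, the estimator attains the pointwise Gaussian minimax rate, which has three regimes. For variance components bounded away from zero and infinity, we justify undersmoothed feasible GLS and, under exponential moments, simultaneous confidence bands.

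**KEYWORDS** B-spline; derivative estimation; GLS; persistent regressors

**JEL CLASSIFICATION** C14; C23

## 1. Introduction

This article deals with inference on marginal effects, the partial derivatives of a regression function $m$ of $d$ variables, in panels with random effects. Ma, Racine and Ullah (2020), hereafter MRU, estimate $m$ by GLS on tensor-product splines with $N$ interior knots per coordinate. Their Theorems 2.1–2.4 give the variance, the order of the bias, and a normal limit for the estimator and its gradient.

Three restrictions limit that theory. First, the panel length and the variance components are fixed. Second, the proofs use bounds on joint moments of B-splines that correspond to a bounded joint density for two observations on one unit. This excludes regressors that move much less within units than between them, as capital stocks do. Third, the number of knots must satisfy $N^d=o(n^{1/2}/\log n)$, which leaves no admissible $N$ unless the smoothness $p$ of $m$ exceeds $d/2$.

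We relax all three for the same estimator. Let $\sigma_u^2$ and $\sigma_v^2$ be the variances of the individual effect and of the idiosyncratic error, and let $\delta$ bound the movement of a unit's regressors. We show that the estimated gradient has conditional variance of exact order

$$
\frac{\sigma_v^2N^{d+2}}{nT\{\lambda+\min(1,\delta^2N^2)\}},\qquad \lambda=\frac{\sigma_v^2}{\sigma_v^2+T\sigma_u^2},
$$

that its conditional bias is $O(N^{-(p-1)})$, and that it is asymptotically normal. The constants do not depend on $T$, $\lambda$ or $\delta$. It suffices that $N^{d+\eta}=O(n)$ for some $\eta>0$, and long panels can allow more knots. We assume density bounds at the scale $\delta$ and uniformly integrable second moments. When $\delta\to0$, the bias bound requires Hölder continuous design densities and an interior point.

The bias is the difficult part. For ordinary least squares (OLS) splines it is well understood; see Huang (2003), Chen and Christensen (2015), Belloni et al. (2015) and Cattaneo et al. (2020). There the Gram matrix is banded and well conditioned, and a logarithmic margin can replace our $N^\eta$. The GLS Gram matrix can lose both properties, since its bandwidth grows with $\delta N$ and its condition number can be of order $1/\lambda$. When $\lambda$ and $\delta$ are small, GLS behaves like a Galerkin method for an elliptic equation with randomly sampled coefficients. Our main step is a uniform gradient bound for that method.

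Among related studies, Zhu et al. (2008) show that the asymptotic bias of marginal regression splines for longitudinal data does not depend on the working correlation. Ma (2012) allows growing clusters in additive models. Her bias bound contains the condition number of the working correlation matrix, which here is $1/\lambda$. Shimizu (2024) treats pooled kernel estimators with growing clusters. Small within-unit variation is studied in linear and random coefficient panels by Hahn et al. (2011) and Sasaki and Ura (2021). On the analytic side, our gradient bound is a nonlocal, random-design counterpart of the finite element estimates of Rannacher and Scott (1982) and Schatz and Wahlbin (1995). Its proof borrows the telescoping of harmonic replacements from Wang (2006), and the separation of large and small scales from Avellaneda and Lin (1987).

Section 2 states the assumptions and results. Section 3 checks the assumptions in several designs, and Section 4 concludes. All proofs are in Appendix A.

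## 2. Methodology

Theorem 2.1 gives the variance and bias of the estimated marginal effects, and Theorem 2.2 gives their limit distribution. Theorem 2.3 does the same for the regression function when $\delta$ is bounded away from zero. Limits are taken as $n\to\infty$. The quantities $T\ge2$, $\sigma_u\ge0$, $\sigma_v>0$, $\delta$, $N$, the function $m$, the evaluation point and all distributions may depend on $n$. Throughout, $|\cdot|$ is the maximum norm of a vector.

The model is

$$
Y_{it}=m(X_{it})+\varepsilon_{it},\qquad \varepsilon_{it}=u_i+v_{it},\qquad 1\le i\le n,\quad 1\le t\le T, \tag{1}
$$

with $X_{it}\in[0,1]^d$. Let $\mathbf X_i$ and $\boldsymbol\varepsilon_i$ collect the regressors and errors of unit $i$, and let $\mathbf X$ collect all regressors. The pairs $(\mathbf X_i,\boldsymbol\varepsilon_i)$ are i.i.d. Put $\mathbf P=\mathbf 1_T\mathbf 1_T^\top/T$ and $\sigma_b^2=\sigma_u^2+\sigma_v^2/T$, so that $\lambda=\sigma_v^2/(T\sigma_b^2)$. The error covariance and its inverse are

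$$
\mathbf V=\sigma_v^2(\mathbf I_T-\mathbf P)+T\sigma_b^2\mathbf P,\qquad \mathbf V^{-1}=\sigma_v^{-2}\{\mathbf I_T-(1-\lambda)\mathbf P\}. \tag{2}
$$

Let $G$ be the space of tensor-product splines of fixed order $q$ with $N$ equally spaced interior knots in each coordinate. The knots partition the cube into cells of side $h=1/(N+1)$. On a cell boundary, derivatives are taken from the cell to which the point is assigned. Let $\mathcal B(x)$ be a basis of $G$, let $\mathcal B^*(x)$ be the matrix whose $d$ columns are its partial derivatives, and let $\mathbf B$ have rows $\mathcal B(X_{it})^\top$. With $\boldsymbol\Omega=\mathbf I_n\otimes\mathbf V$ and $\Sigma_n=\mathbf B^\top\boldsymbol\Omega^{-1}\mathbf B$, the estimators of MRU are

$$
\widehat\beta=\Sigma_n^{-1}\mathbf B^\top\boldsymbol\Omega^{-1}\mathbf Y,\qquad \widehat m(x)=\mathcal B(x)^\top\widehat\beta,\qquad \nabla\widehat m(x)=\mathcal B^*(x)^\top\widehat\beta. \tag{3}
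$$

Let $f$ be the average over $t$ of the densities of $X_{it}$. Let $f_2$ be $T^{-2}$ times the sum over $t\ne t'$ of the joint densities of $(X_{it},X_{it'})$. We use the following assumptions, in which the constants and the function $F$ do not depend on $n$.

**(A1)** The function $m$ lies in a fixed Hölder ball $\mathcal H$ of order $p>1$: its derivatives up to order $\lceil p\rceil-1$ are bounded, and those of that order are Hölder continuous with exponent $p-\lceil p\rceil+1$. Also $q\ge p$.

**(A2)** For some $\delta\in(0,1]$, $|X_{it}-X_{it'}|\le\delta$ almost surely. There are positive constants $c_f,C_f$, constants $c_0,\gamma\in(0,1]$, and an integrable $F\ge0$ vanishing outside $[-1,1]^d$, such that, with $F_\delta(y)=\delta^{-d}F(y/\delta)$:

- (a) $c_f\le f\le C_f$ and $f_2(x,y)\le F_\delta(y-x)$.
- (b) Either $\lambda\ge c_0$, or $f_2(x,y)\ge c_0\delta^{-d}$ for all $x,y\in[0,1]^d$ with $|x-y|\le c_0\delta$.
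- (c) For $x,x'\in[\delta,1-\delta]^d$ and all $y$,
$$
\begin{aligned}
|f(x)-f(x')|&\le C_f(|x-x'|+\delta)^\gamma,\\
|f_2(x,x+y)-f_2(x',x'+y)|&\le C_f(|x-x'|+\delta)^\gamma F_\delta(y).
\end{aligned}
$$

**(A3)** $E(\boldsymbol\varepsilon_i\mid\mathbf X_i)=0$ and $\operatorname{Var}(\boldsymbol\varepsilon_i\mid\mathbf X_i)=\mathbf V$. The standardized contrasts $\xi=w^\top\boldsymbol\varepsilon_i$, where $w^\top\mathbf Vw=1$, satisfy $E\{\xi^2 1(|\xi|>b)\mid\mathbf X_i\}\to0$ as $b\to\infty$, uniformly in $n$, $w$ and $\mathbf X_i$.

**(A4)** For some $\tau=\tau_n\in[1,T]$, the probability that some cell contains more than $\tau$ of $X_{i1},\dots,X_{iT}$ is at most $(nT)^{-2}$. Moreover, $N\to\infty$ and $N^{d+\eta}=O(nT/\tau)$ for a constant $\eta>0$.

Assumption (A2) involves no stationarity or mixing over time. If $\delta$ is bounded away from zero, part (c) follows from part (a) after enlarging $C_f$.

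Assumption (A3) holds if $T$ and the law of $\boldsymbol\varepsilon_i$ are fixed and the errors are independent of the regressors. It also holds for arbitrary $T$ if $u_i/\sigma_u$ and the $v_{it}/\sigma_v$ are independent of each other and of $\mathbf X_i$, and follow two fixed standardized laws. Indeed, truncating them splits $\xi$ into a part with bounded fourth moment and a part with small variance.

In (A4), $\tau=T$ is always allowed. For fixed $T$ the condition is necessary apart from the factor $N^\eta$, because $\Sigma_n$ is singular when $(N+q)^d>nT$.

With $\Sigma=E\Sigma_n$, define

$$
\sigma_n^2(x)=\mathcal B(x)^\top\Sigma^{-1}\mathcal B(x),\qquad \Phi_n(x)=\mathcal B^*(x)^\top\Sigma^{-1}\mathcal B^*(x), \tag{4}
$$

$$
\kappa=\lambda+\min(1,\delta^2/h^2),\qquad \omega_n^2=\frac{\sigma_v^2}{nT\kappa h^{d+2}}. \tag{5}
$$

Fix any $c_1\in(0,1/2]$ and put

$$
\mathcal X_n=\{x\in[0,1]^d:\ \operatorname{dist}(x,\partial[0,1]^d)+\delta\ge c_1\}.
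$$

This set always contains $[c_1,1-c_1]^d$, and it is the whole cube if $\delta\ge c_1$. Relations between symmetric matrices refer to the positive semidefinite order.

**Theorem 2.1.** *Under (A1)–(A4), there are constants $0<c<C<\infty$, not depending on $T,\sigma_u,\sigma_v$ or $\delta$, such that with probability tending to one $\Sigma_n$ is nonsingular and:*

*(i) uniformly in $x\in[0,1]^d$,*
$$
\operatorname{Var}\{\nabla\widehat m(x)\mid\mathbf X\}=\{1+o(1)\}\Phi_n(x),\qquad c\,\omega_n^2\mathbf I_d\le\Phi_n(x)\le C\omega_n^2\mathbf I_d;
$$

*(ii)* $\displaystyle\sup_{x\in\mathcal X_n}|E\{\nabla\widehat m(x)\mid\mathbf X\}-\nabla m(x)|\le Ch^{p-1}$.

**Theorem 2.2.** *Under (A1)–(A4), for $x\in[0,1]^d$,*

$$
\Phi_n^{-1/2}(x)\left[\nabla\widehat m(x)-E\{\nabla\widehat m(x)\mid\mathbf X\}\right]\to_d \mathbf N(0,\mathbf I_d).
$$

*If $x\in\mathcal X_n$ and $h^{p-1}=o(\omega_n)$, the conditional mean may be replaced by $\nabla m(x)$.*

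**Theorem 2.3.** *Assume (A1)–(A4) and $\delta\ge c_1$. With probability tending to one, uniformly in $x\in[0,1]^d$,*

$$
\operatorname{Var}\{\widehat m(x)\mid\mathbf X\}=\{1+o(1)\}\sigma_n^2(x),\qquad \sigma_n^2(x)\asymp\frac{\sigma_u^2}{n}+\frac{\sigma_v^2}{nTh^d},
$$

*and $|E\{\widehat m(x)\mid\mathbf X\}-m(x)|\le Ch^p$. If $h^p=o\{\sigma_n(x)\}$, then $\sigma_n^{-1}(x)\{\widehat m(x)-m(x)\}\to_d\mathbf N(0,1)$.*

The setting of MRU corresponds to fixed $T$, $\sigma_u$ and $\sigma_v$, with $\delta=1$, bounded $F$ and $\tau=T$. Their assumptions do not list a bound on $f_2$, but the proof of their Lemma A.2 uses the corresponding moment bound. We read their exogeneity condition as independence of errors and regressors, and we take $p>1$ so that marginal effects exist everywhere. Our moments are conditional because $\Sigma_n$ can be singular with positive probability.

### 2.1. Efficiency: the minimax rate and a comparison with OLS

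Let $h_*$ be the solution of $nTh^{2p+d}\{\lambda+\min(1,\delta^2/h^2)\}=\sigma_v^2$, which balances $h^{p-1}$ and $\omega_n$. Each term on the left increases with $h$, so

$$
h_*\asymp\min\left[\Big(\frac{\sigma_b^2}{n}\Big)^{\frac1{2p+d}},\ \max\left\{\Big(\frac{\sigma_v^2}{nT}\Big)^{\frac1{2p+d}},\ \Big(\frac{\sigma_v^2}{nT\delta^2}\Big)^{\frac1{2p+d-2}}\right\}\right]. \tag{6}
$$

The first term comes from comparing $n$ unit means. The second is what $nT$ observations without individual effects would give. In the third, each unit in effect supplies a noisy observation of the gradient; Hall and Yatchew (2007) study the gains from observing derivatives directly.

**Theorem 2.4.** *Suppose that $h_*\to0$.*

*(i) If (A1)–(A4) hold with $h\asymp h_*$, then $|\nabla\widehat m(x)-\nabla m(x)|=O_p(h_*^{p-1})$ along any sequence of $m\in\mathcal H$ and $x\in\mathcal X_n$.*

*(ii) Assume (A2), and let the errors be $\mathbf N(0,\mathbf V)$ and independent of the regressors. There is $c>0$ such that, for large $n$, every $x\in[0,1]^d$ and every estimator $\widehat\theta$,*
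$$
\sup_{m\in\mathcal H}P_m\{|\widehat\theta-\nabla m(x)|\ge ch_*^{p-1}\}\ge1/4 .
$$

MRU note that the variance of GLS never exceeds that of the OLS spline estimator $\widetilde m$ with the same knots. With persistent regressors the two can differ in order of magnitude.

**Theorem 2.5.** *Under (A1)–(A4), there is $c_2>0$ such that, if $\delta\le c_2h$, then with probability tending to one, for all $x\in[0,1]^d$ and unit vectors $e$,*

$$
\frac{\operatorname{Var}\{e^\top\nabla\widetilde m(x)\mid\mathbf X\}}{\operatorname{Var}\{e^\top\nabla\widehat m(x)\mid\mathbf X\}}\asymp1+\frac{T\sigma_u^2\delta^2}{\sigma_v^2h^2}.
$$

### 2.2. Inference with estimated variance components

Let $\widetilde\varepsilon_{it}=Y_{it}-\widetilde m(X_{it})$, with unit means $\widetilde\varepsilon_{i\cdot}$, and set

$$
\widehat\sigma_v^2=\frac1{n(T-1)}\sum_{i,t}(\widetilde\varepsilon_{it}-\widetilde\varepsilon_{i\cdot})^2,\qquad \widehat\sigma_b^2=\frac1n\sum_i\widetilde\varepsilon_{i\cdot}^{\,2}.
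$$

These are algebraically equivalent to the estimators of MRU. Substituting them in (2) and (3) gives $\widehat\Sigma_n$ and $\widehat m^F$. Using $\widehat\Sigma_n$ in (4) gives $\widehat\sigma_n^2(x)$ and $\widehat\Phi_n(x)$.

**Theorem 2.6.** *Assume (A1)–(A4), with $\sigma_u$ and $\sigma_v$ bounded away from zero and infinity. If $x\in\mathcal X_n$ and $h^{p-1}=o(\omega_n)$, then*

$$
\widehat\Phi_n^{-1/2}(x)\{\nabla\widehat m^F(x)-\nabla m(x)\}\to_d\mathbf N(0,\mathbf I_d).
$$

*If $\delta\ge c_1$ and $h^p=o\{\sigma_n(x)\}$, then $\widehat\sigma_n^{-1}(x)\{\widehat m^F(x)-m(x)\}\to_d\mathbf N(0,1)$.*

Because the bias bound is uniform in $x$, it also supports confidence bands. Fix a coordinate $l$, and let $\mathrm{se}(x)$ be the square root of the $l$th diagonal entry of $\widehat\Phi_n(x)$. For a standard normal vector $\mathbf Z$ independent of the data and a fixed $\alpha\in(0,1)$, let $\widehat c_\alpha$ be the conditional $1-\alpha$ quantile of $\sup_{x\in\mathcal X_n}|\partial_l\mathcal B(x)^\top\widehat\Sigma_n^{-1/2}\mathbf Z|/\mathrm{se}(x)$.

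**Theorem 2.7.** *Assume (A1)–(A4), with $\sigma_u$ and $\sigma_v$ bounded away from zero and infinity. Suppose that the contrasts in (A3) satisfy $E\{\exp(|\xi|/C)\mid\mathbf X_i\}\le2$ for a constant $C$, that $\log n=O(\log N)$, and that $h^{p-1}(\log N)^{1/2}=o(\omega_n)$. Then*

$$
P\left\{|\partial_l\widehat m^F(x)-\partial_lm(x)|\le\widehat c_\alpha\,\mathrm{se}(x)\ \text{for all }x\in\mathcal X_n\right\}\to1-\alpha .
$$

## 3. Examples

### 3.1. Short panels

Let $T$ and the variance components be fixed, let $f$ be bounded above and below, and let $f_2$ be bounded. Then (A2) holds with $\delta=1$. Under (A1) and (A3), the normal limits centered at $m$ and $\nabla m$ hold at every point of the cube if

$$
n^{1/(2p+d)}\ll N=O(n^{1/(d+\eta)})\quad\text{for some }\eta>0.
$$

This range is nonempty for every $p>1$ and every $d$. With four regressors, as in the application of MRU, and $p=2$, it allows $N=n^a$ for $1/8<a<1/4$. Their conditions allow no $N$ in that case.

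### 3.2. Persistent regressors

Let $U_i$ be uniform on $[-1,1]^d$, and let $(W_{it})_{t\le T}$ be an independent path with $|W_{it}-W_{it'}|\le1$. Obtain $X_{it}$ by reflecting $U_i+\delta W_{it}$ into the cube, that is, by replacing each coordinate with its distance to the nearest even integer. Then $f=1$.

Let $g$ be $T^{-2}$ times the sum over $t\ne t'$ of the densities of $W_{it'}-W_{it}$, averaged over sign changes of the coordinates. Then $f_2(x,y)=\sum_{y'}\delta^{-d}g\{(y'-x)/\delta\}$, where $y'$ runs over the points that reflect to $y$. Each such point satisfies $|y'-x|\ge|y-x|$, boundedly many contribute, and only $y'=y$ contributes if $x\in(\delta,1-\delta)^d$. Hence (A2) holds for every $\delta$, provided that $g$ is bounded below near zero and bounded above by a fixed integrable, nonincreasing function of $|y|$.

*Transitory movement.* Let the $W_{it}$ be i.i.d. uniform on $[0,1]^d$. Both conditions on $g$ hold. Bernstein's inequality, applied given $U_i$, allows $\tau\asymp\min\{T,\ T\min(1,h/\delta)^d+\log(nT)\}$. Thus (A4) holds if $N\to\infty$, $N^\eta\le n\max(h,\delta)^d$ and $N^{d+\eta}\log(nT)\le nT$. The number of basis functions may then exceed the number of units.

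*Unit-specific trends.* Let $W_{it}=(t/T)S_i$, with $S_i$ uniform on $[-1,1]^d$. Then

$$
g(y)=2T^{-2}\sum_{k=1}^{T-1}(T-k)\{T/(2k)\}^d\,1(|y|\le k/T).
$$

Uniformly in $T$, this is bounded below on $|y|\le1/2$ and is at most $C|y|^{1/2-d}$. So (A2) holds, and we may take $\tau=T$.

For instance, in either design let $d=2$, $p=3$, $\sigma_u=\sigma_v=1$, $T=n$ and $\delta=n^{-1/3}$. Then $h_*\asymp n^{-2/9}$ satisfies (A4). GLS estimates interior marginal effects at the minimax rate $n^{-4/9}$, against $n^{-1/4}$ for fixed $T$. With the same knots, the OLS variance is larger by a factor of order $n^{7/9}$.

## 4. Concluding remarks

Under (A1)–(A4), one normal approximation for GLS spline marginal effects covers short and long panels and transitory and persistent regressors. Its variance adjusts to the information available within and between units, while its bias stays at the order of the approximation error.

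Several cases are not covered. When $\delta\to0$, we give no bias bound near the boundary or for the level of $m$. The panel is balanced, the knots are not data driven, and, when $\lambda\to0$, all regressors must move on the same scale $\delta$. We do not know whether the margin $N^\eta$ in (A4) can be reduced to a power of $\log N$.

## APPENDIX A

### A.1. Notation and preliminary lemmas

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $d$, $c_1$ and the fixed quantities in the assumptions, and $a\asymp b$ if $a\lesssim b\lesssim a$. We take $n$ large and, without loss of generality, $\eta\le1$. Put

$$
\vartheta=\min(1,\delta^2/h^2),\quad L=q+\lceil\delta/h\rceil,\quad \rho=Lh,\quad \mu=\kappa^{1/2}h^p,\quad \zeta=N^{-\eta/3}.
$$

Then $\rho\asymp\max(h,\delta)$, $\vartheta\asymp\delta^2/\rho^2$ and $\kappa=\lambda+\vartheta$.

*Splines.* Let $\varphi$ be the tensor-product cardinal B-spline of order $q$ on $[0,q]^d$, and let $\varphi_j(x)=\varphi(x/h-j)$. The restrictions to the cube of the $\varphi_j$, $j\in J=\{1-q,\dots,N\}^d$, form a basis of $G$. We use this basis and identify $s=\sum_js_j\varphi_j$ with its coefficients.

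Let $J(x)$ index the $q^d$ B-splines that do not vanish identically on the cell of $x$. They are nonnegative, sum to one, have gradients $O(1/h)$, and are linearly independent on that cell. Hence the integral of $s^2$ over the cell is $\asymp h^d\sum_{J(x)}s_j^2$. For any constant $c$ and $|x-y|\le\delta$,

$$
\begin{gathered}
s(x)^2\le\sum_{J(x)}s_j^2,\qquad h^2|\nabla s(x)|^2\lesssim\sum_{J(x)}(s_j-c)^2,\\
\{s(x)-s(y)\}^2\lesssim\vartheta\sum_{J(x)\cup J(y)}(s_j-c)^2 .
\end{gathered}\tag{A.1}
$$

A bounded local quasi-interpolant that reproduces polynomials (Schumaker, 2007, Chapter 12), combined with Taylor's theorem, gives $s_m\in G$ such that $r=m-s_m$ satisfies

$$
|r|+h|\nabla r|\lesssim h^p,\qquad\text{and so}\qquad \{r(x)-r(y)\}^2\lesssim\vartheta h^{2p}\ \text{ for }|x-y|\le\delta. \tag{A.2}
$$

*Bilinear forms.* Define

$$
\begin{aligned}
M_n(s,g)&=\frac1{nT}\sum_{i,t}s(X_{it})g(X_{it}),\\
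D_n(s,g)&=\frac1{2nT^2}\sum_{i,t,t'}\{s(X_{it})-s(X_{it'})\}\{g(X_{it})-g(X_{it'})\},
\end{aligned}
$$

and $a_n=\lambda M_n+(1-\lambda)D_n$. Let $M$, $D$ and $a$ be their expectations. The form $M_n-D_n$ is the average product of unit means, so $D_n\le M_n$. By (2), $a_n$ is $\sigma_v^2/(nT)$ times the GLS inner product. If $\Pi_n$ denotes the $a_n$-orthogonal projection onto $G$, then

$$
E(\widehat m\mid\mathbf X)-m=\Pi_nr-r. \tag{A.3}
$$

*Blocks.* For $z\in\mathbb Z^d$ let

$$
Q_z=Lz+\{0,\dots,L-1\}^d,\qquad Q_z^*=J\cap\bigcup_{|z'-z|\le1}Q_{z'}.
$$

Let the tile $I_z$ be the union of the cells with lower corner $hj$, $j\in Q_z$. The tiles with $z\in\mathcal Z=\{0,\dots,\lfloor N/L\rfloor\}^d$ partition the cube. For these $z$, the sets $Q_z^*$ are boxes with sides between $L-1$ and $3L$. They cover $J$ with bounded overlap, and neighboring ones share $\gtrsim L^d$ indices. If $x\in I_z$ and $|x-y|\le\delta$, then $J(x)\cup J(y)\subset Q_z^*$.

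A superscript $z$ on a form restricts its sum to the terms with $X_{it}\in I_z$. We use the local Euclidean norms

$$
|s|_z^2=L^{-d}\sum_{j\in Q_z^*}s_j^2,\qquad [s]_z^2=\lambda|s|_z^2+\kappa\min_c|s-c|_z^2 .
$$

**Lemma A.1** (Tropp, 2012, Theorem 1.4). *Let $\Xi_i$ be independent, centered, symmetric $k\times k$ matrices with operator norm at most $b$, and let $v=\|\sum_iE\Xi_i^2\|$. Then for $y>0$,*

$$
P\Big(\Big\|\sum_i\Xi_i\Big\|\ge y\Big)\le2k\exp\{-y^2/(2v+2by/3)\}.
$$

**Lemma A.2.** *Under (A1) and (A2), for $s\in G$ and $z\in\mathcal Z$,*

$$
M^z(s,s)\lesssim\rho^d|s|_z^2,\quad D^z(s,s)\lesssim\rho^d[s]_z^2,\quad M^z(r,r)\lesssim\rho^dh^{2p},\quad D^z(r,r)\lesssim\rho^d\mu^2.
$$

*These bounds remain true with $F_\delta(y-x)$ in place of $f_2(x,y)$. Moreover, $a(s,s)\asymp\rho^d\sum_{z\in\mathcal Z}[s]_z^2$.*

**Proof of Lemma A.2.** The upper bounds follow by integrating (A.1) and (A.2), since $F_\delta(y-x)$ has a bounded integral in each variable.

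For the lower bound, note that $a\ge\lambda M$, $a\ge D$ and $M(s,s)\asymp\rho^d\sum_z|s|_z^2$. This settles the case $\lambda\ge c_0$.

Otherwise, let $\mathcal O_z=\{x:J(x)\subset Q_z^*\}$. This is a box with sides $\asymp\rho$, and $\int_{\mathcal O_z}(s-c)^2\asymp\rho^d|s-c|_z^2$. Divide the segment between two points of $\mathcal O_z$ into $k=\lceil3\rho/(c_0\delta)\rceil$ equal steps. The Cauchy–Schwarz inequality and a change of variables to the endpoints of each step give

$$
2\operatorname{vol}(\mathcal O_z)\min_c\int_{\mathcal O_z}(s-c)^2=\iint_{\mathcal O_z^2}\{s(x)-s(y)\}^2\le k^{d+2}\iint_{\mathcal O_z^2,\ |x-y|\le c_0\delta}\{s(x)-s(y)\}^2 .
$$

Since $k\asymp\rho/\delta$, summing over $z$ and using (A2)(b) yields $\vartheta\rho^d\sum_z\min_c|s-c|_z^2\lesssim D(s,s)$. Together with the bound for $\lambda M$, this proves the claim. ∎

**Lemma A.3.** *Under (A1), (A2) and (A4), there is an event $\mathcal E_n$, determined by $\mathbf X$ and of probability tending to one, on which the following hold for all $s,g\in G$, $z\in\mathcal Z$ and $b\in\mathbb R$.*

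*(i)* $|(a_n^z-a^z)(s+br,g)|\lesssim\zeta\rho^d([s]_z+|b|\mu)[g]_z$, *and* $a_n(r,r)\lesssim\mu^2$.

*(ii)* $a_n(s,s)=\{1+O(\zeta)\}a(s,s)$ *and* $M_n(s,s)\asymp h^d\sum_js_j^2$. *Each cell contains* $O(nTh^d)$ *observations.*

*(iii) No unit contributes more than a fraction $O(N^{-\eta})$ of $a_n(s,s)$ or of $M_n(s,s)$.*

*The same event serves simultaneously for all weights in $[\lambda/2,\min(1,2\lambda)]$ in place of $\lambda$.*

**Proof of Lemma A.3.** Fix $z$. Evaluated at $s+br$, the forms $M_n^z$ and $D_n^z$ are quadratic in $((s_j)_{j\in Q_z^*},b)$. Represent them in orthonormal coordinates for the squared norms $\rho^d(|s|_z^2+b^2h^{2p})$ and $\rho^d([s]_z^2+b^2\mu^2)$, respectively. Each becomes a sum of $n$ independent positive semidefinite matrices of dimension $O(N^d)$. By Lemma A.2, the expected sum has bounded norm.

Let $\tau_i$ be the largest number of observations of unit $i$ in one cell. An index $j$ lies in $J(X_{it})$ for at most $q^d\tau_i$ values of $t$, and the unit has at most $\tau_iL^d$ observations in $I_z$. By (A.1) and (A.2), the $i$th matrix therefore has norm $\lesssim\tau_i/(nTh^d)$.

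Discard the units with $\tau_i>\tau$. With probability at least $1-n^{-1}$ there are none, and the expected sum changes by $O\{h^{-d}(nT)^{-2}\}=O(N^{-\eta})$. For the remaining matrices, both the norm bound and the variance parameter in Lemma A.1 are $O(N^{-\eta})$. A deviation exceeding $\zeta$ for some $z$ thus has probability $\lesssim N^{2d}\exp(-cN^{\eta/3})$.

Let $\mathcal E_n$ be the event that no unit is discarded and no such deviation occurs. Part (i) follows by combining the two forms. Summing over $z$ and using Lemma A.2 gives the first two claims of (ii). Taking $s=\sum_{j\in J(x)}\varphi_j$ bounds the count in the cell of $x$. Summing the bounds on the $i$th matrix over $z$ gives (iii). Finally, changing $\lambda$ by a factor of at most two changes $[\cdot]_z$ and $\mu$ by bounded factors. ∎

### A.2. The bias bound

We first study the form obtained by freezing the design at a point $x_0\in[\delta,1-\delta]^d$:

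$$
a_0(s,g)=\lambda f(x_0)\int sg+\frac{1-\lambda}2\iint\{s(x)-s(x+y)\}\{g(x)-g(x+y)\}f_2(x_0,x_0+y)\,dy\,dx .
$$

The integrals are over $\mathbb R^d$. In Lemmas A.4 and A.5, both $J$ and $\mathcal Z$ are replaced by $\mathbb Z^d$. For square-summable coefficients, the proof of Lemma A.2 gives

$$
a_0(g,g)\asymp\rho^d\sum_z[g]_z^2. \tag{A.4}
$$

For a center $z_0$ and $R\ge1$, put $\Lambda_R=\{z\in\mathcal Z:|z-z_0|\le R\}$ and

$$
\Psi(w,R)^2=R^{-d}\sum_{z\in\Lambda_R}[w]_z^2,\qquad \|w\|_R^2=(RL)^{-d}\sum_{z\in\Lambda_R}\sum_{j\in Q_z}w_j^2 .
$$

Let $G_R$ be spanned by the $\varphi_j$ with $j\in Q_z$, $z\in\Lambda_R$. A spline $w$ is called *harmonic on* $\Lambda_R$ if $a_0(w,g)=0$ for all $g\in G_R$.

**Lemma A.4.** *Under (A2), if $w$ is harmonic on $\Lambda_R$, then*

*(i)* $\Psi(w,R')\lesssim\Psi(w,R)$ *for* $1\le R'\le R$;

*(ii)* $[w]_{z_0}\lesssim\kappa^{1/2}R^{-1}\|w\|_R$ *if* $R\ge16$.

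**Proof of Lemma A.4.** Part (i) is trivial for $R<16$, so let $R\ge16$.

The entries $A_{jk}=a_0(\varphi_j,\varphi_k)$ vanish for $|j-k|>L$. For $|y|\le\delta$, we have $\int|\varphi_j(x)-\varphi_j(x+y)|dx\lesssim\vartheta^{1/2}h^d$ and $\sum_k|\varphi_k(x)-\varphi_k(x+y)|\lesssim\vartheta^{1/2}$. Hence $\sum_k|A_{jk}|\lesssim\kappa h^d$.

Choose a sequence $\chi$ equal to one on the blocks of $\Lambda_{R/2+1}$ and zero outside those of $\Lambda_{R-1}$, with $|\chi_j-\chi_k|\lesssim|j-k|/(RL)$. With products taken coefficientwise, the standard localization identity for symmetric matrices reads

$$
a_0(\chi w,\chi w)=a_0(w,\chi^2w)-\tfrac12\sum_{j,k}A_{jk}(\chi_j-\chi_k)^2w_jw_k .
$$

The first term on the right is zero. By (A.4),

$$
\Psi(w,R/2)\lesssim\kappa^{1/2}R^{-1}\|w\|_R. \tag{A.5}
$$

Write $(\Delta_kw)_j=w_{j+k}-w_j$. For $|k|\le3L$, translation invariance makes $\Delta_kw$ harmonic on $\Lambda_{R-3}$. For $|k|\le L$,

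$$
\kappa L^{-d}\sum_{j\in Q_z}(\Delta_kw)_j^2\le4[w]_z^2. \tag{A.6}
$$

Together, (A.5) and (A.6) give $\|\Delta_kw\|_{R/2}\lesssim R^{-1}\|w\|_R$ for $|k|\le L$.

For $S\subset\{1,\dots,d\}$, let $\Delta^S$ be the product of the differences of step $L$ in the coordinates in $S$. If $R\ge2^{d+4}$, iteration gives $R^{\#S}\|\Delta^Sw\|_{2^{-d}R}\lesssim\|w\|_R$. On an integer interval of length $\asymp R$, each squared value of a function is at most a constant times its mean square plus $R^2$ times the mean square of its differences. Apply this in every coordinate to $z\mapsto w_{j+Lz}$, and average over $j\in Q_0$. We obtain

$$
L^{-d}\sum_{j\in Q_z}w_j^2\lesssim\|w\|_R^2 \tag{A.7}
$$

for $z=z_0$. For bounded $R$ this inequality is trivial. Recentering extends it to all $z\in\Lambda_{R/2}$.

Now apply (A.7), at radius $R/2$, to $w$ and to each $\Delta_kw$ with $|k|\le3L$. Splitting $k$ into three steps and using (A.6) shows that

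$$
\lambda\|w\|_{R/2}^2+\kappa\|\Delta_kw\|_{R/2}^2\lesssim\Psi(w,R)^2.
$$

A variance is half the mean squared pairwise difference, so $\min_c|w-c|_z^2\lesssim\max_{|k|\le3L}|\Delta_kw|_z^2$. Therefore $[w]_z\lesssim\Psi(w,R)$ on $\Lambda_{R/8}$. This proves (i) for $R'\le R/8$, and the other values of $R'$ are trivial. Part (ii) follows from (i) and (A.5). ∎

Extend $r$ to $\mathbb R^d$ by composing it with the nearest-point map onto the cube and multiplying by a fixed smooth cutoff equal to one on the cube. The extension has compact support and still satisfies (A.2).

**Lemma A.5.** *Under (A1) and (A2), let $\Pi_0$ be the $a_0$-orthogonal projection of $L^2(\mathbb R^d)$ onto the splines with square-summable coefficients. Then $\sup_z[\Pi_0r]_z\lesssim\mu$.*

**Proof of Lemma A.5.** We first show, by Fourier analysis in the manner of Strang and Fix (1973), that

$$
\|\Pi_0g\|_{L^2}\lesssim\|g\|_{L^2}+\kappa^{-1/2}a_0(g,g)^{1/2}. \tag{A.8}
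$$

In the variable $x/h$, the form $a_0$ has the Fourier multiplier

$$
\psi(\theta)=\lambda f(x_0)+(1-\lambda)\int\{1-\cos(\theta^\top y/h)\}f_2(x_0,x_0+y)\,dy\asymp\lambda+\min(1,\delta^2|\theta|^2/h^2),
$$

where the comparison uses (A2)(a) and (b). The transform of $\Pi_0g$ is $W\widehat\varphi$, with $W$ periodic. For $\theta\in[-\pi,\pi]^d$ and $\theta_k=\theta+2\pi k$, the normal equations are

$$
W(\theta)\sum_k\psi(\theta_k)|\widehat\varphi(\theta_k)|^2=\sum_k\psi(\theta_k)\widehat g(\theta_k)\overline{\widehat\varphi(\theta_k)} .
$$

The modulus of $\widehat\varphi$ is the product over coordinates of $|\sin(y/2)/(y/2)|^q$. Thus $|\widehat\varphi(\theta)|\gtrsim1$, and $|\widehat\varphi(\theta_k)|\lesssim|\theta|^q\prod_l(1+|k_l|)^{-q}$ for $k\ne0$. Also $\psi(\theta)\gtrsim\kappa|\theta|^2$, and $\psi(\theta_k)\lesssim\kappa|k|^2$ for $k\neq0$. As $q\ge2$, it follows that

$$
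\sum_{k\ne0}\psi(\theta_k)|\widehat\varphi(\theta_k)|^2\lesssim\kappa|\theta|^4.
$$

In the normal equations, keep only $k=0$ on the left and apply Cauchy–Schwarz to the terms $k\ne0$ on the right. This gives

$$
|W(\theta)|^2\lesssim|\widehat g(\theta)|^2+\kappa^{-1}\sum_k\psi(\theta_k)|\widehat g(\theta_k)|^2,
$$

and integration proves (A.8).

Fix $z_0$. A smooth dyadic partition of unity centered at $\rho z_0$ splits $r$ into a finite sum $\sum_{k\ge0}r_k$. Here $r_k$ is supported within distance $C2^k\rho$ of the center and, for $k\ge1$, vanishes within distance $2^{k+5}\rho$ of it. Since $\rho\ge h$, each $r_k$ satisfies (A.2). Hence $a_0(r_k,r_k)\lesssim\mu^2(2^k\rho)^d$, and (A.8) gives $\|\Pi_0r_k\|_{L^2}\lesssim h^p(2^k\rho)^{d/2}$.

By (A.4), $[\Pi_0r_0]_{z_0}\lesssim\mu$. For $k\ge1$, the spline $\Pi_0r_k$ is harmonic on $\Lambda_{2^{k+3}}$, so Lemma A.4(ii) gives $[\Pi_0r_k]_{z_0}\lesssim2^{-k}\mu$. Summing over $k$ completes the proof. ∎

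The next lemma controls the sample projection at all scales down to $\rho$. The one after it passes from $\rho$ to $h$.

**Lemma A.6.** *Assume (A1), (A2) and (A4). Let $s=\Pi_nr$, let $x_0\in\mathcal X_n$, and let $z_0$ index the tile containing $x_0$. On $\mathcal E_n$, $\Psi^*:=\sup_{R\ge1}\Psi(s,R)\lesssim\mu$.*

**Proof of Lemma A.6.** Since $a_n(s,s)\le a_n(r,r)\lesssim\mu^2$, Lemmas A.2 and A.3 give

$$
\Psi(s,R)\lesssim(R\rho)^{-d/2}\mu. \tag{A.9}
$$

In particular, $\Psi^*$ is finite. Let $b\le c_1/20$ be a small positive constant, chosen below. If $\rho>b$, then (A.9) is enough. Otherwise, let $R_0$ be the largest power of two with $R_0\rho\le b$. The point $x_0$ is then at least $19b$ from the boundary. All tiles and B-spline supports used below therefore lie in $[\delta,1-\delta]^d$.

Freeze the design at $x_0$ and put $w=s-\Pi_0r$, with $s_j=0$ outside $J$. For dyadic $R\le R_0$ and $g\in G_R$, the two sets of normal equations give

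$$
a_0(w,g)=a_0(s-r,g)=(a_0-a_n)(s-r,g).
$$

Only tiles in $\Lambda_{R+1}$ contribute. On each of them, bound $a_0-a$ by (A2)(c), Cauchy–Schwarz and Lemma A.2, and bound $a-a_n$ by Lemma A.3(i). The result is

$$
|a_0(w,g)|\lesssim\{\zeta+(R\rho)^\gamma\}\rho^d\sum_{z\in\Lambda_{2R}}([s]_z+\mu)[g]_z .
$$

Let $g_R$ be the $a_0$-projection of $w$ onto $G_R$. Taking $g=g_R$ and using (A.4), we find

$$
\Psi(g_R,R)\lesssim\{\zeta+(R\rho)^\gamma\}(\Psi^*+\mu). \tag{A.10}
$$

With $R'$ running over powers of two, write

$$
w=g_R+\sum_{R\le R'<R_0}(g_{2R'}-g_{R'})+(w-g_{R_0}).
$$

The term $g_{2R'}-g_{R'}$ is harmonic on $\Lambda_{R'}$, and the last term is harmonic on $\Lambda_{R_0}$. By Lemma A.4(i) and (A.10),

$$
\Psi(w,R)\lesssim\Psi(w,R_0)+\sum_{R'\le R_0}\Psi(g_{R'},R')\lesssim\Psi(w,R_0)+(\zeta\log N+b^\gamma)(\Psi^*+\mu).
$$

Lemma A.5 lets us replace $w$ by $s$ at a cost $O(\mu)$. Radii between powers of two cost a constant factor, and (A.9) handles $R\ge R_0$. Thus

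$$
\Psi^*\le Cb^{-d/2}\mu+C(\zeta\log N+b^\gamma)(\Psi^*+\mu),
$$

with $C$ independent of $b$. Choose $b$ so that $Cb^\gamma\le1/4$. Since $\zeta\log N\to0$, the term in $\Psi^*$ can be moved to the left. ∎

**Lemma A.7.** *Under (A1), (A2) and (A4), on $\mathcal E_n$, $\sup_{x\in\mathcal X_n}|\nabla\Pi_nr(x)|\lesssim h^{p-1}$. If $\delta\ge c_1$, then also $\sup_x|\Pi_nr(x)|\lesssim h^p$. Both bounds hold simultaneously for all weights in $[\lambda/2,\min(1,2\lambda)]$.*

**Proof of Lemma A.7.** Keep the notation of Lemma A.6. If $\delta\le h$, then $L=q+1$, and (A.1) gives $h|\nabla s(x_0)|\lesssim\kappa^{-1/2}[s]_{z_0}\lesssim h^p$. From now on let $\delta>h$, so that $\kappa\asymp1$ and $L\asymp\delta/h$.

*Step 1: weighted norms.* Put $\nu_j=(1+|j-Lz_0|/L)^{-d-2}$ and

$$
\|w\|_{\infty,\nu}=\max_j\nu_j|w_j|,\qquad \|w\|_{2,\nu}^2=L^{-d}\sum_j\nu_j^2w_j^2 .
$$

Lemma A.6 gives $[s]_z\lesssim(1+|z-z_0|)^{d/2}h^p$. Let $c_z$ be the mean of $s_j$ over $Q_z^*$. Because neighboring boxes overlap, $|c_z-c_{z'}|\lesssim[s]_z+[s]_{z'}$ for $|z-z'|=1$. Hence $w=s-c_{z_0}$ satisfies $|w|_z\lesssim(1+|z-z_0|)^{d/2+1}h^p$, and

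$$
\|w\|_{2,\nu}\lesssim h^p,\qquad \lambda|c_{z_0}|\lesssim h^p. \tag{A.11}
$$

*Step 2: the normal equations.* Let $\mathbf A_n$, $\mathbf A$ and $\mathbf M$ be $h^{-d}$ times the Gram matrices of $a_n$, $a$ and $M$. Then

$$
\mathbf A=\{1-(1-\lambda)/T\}\mathbf M-(1-\lambda)\mathbf K,\qquad K_{jk}=h^{-d}\iint\varphi_j(x)\varphi_k(y)f_2(x,y)\,dx\,dy,
$$

and the coefficient of $\mathbf M$ is at least $1/2$. The entries of these matrices vanish for $|j-k|>L$, and $\nu_j\asymp\nu_k$ for $|j-k|\le3L$.

For any bounded function $g$, the cell counts in Lemma A.3(ii) give

$$
|a_n(g,\varphi_j)|\le2\sup|g|\,M_n(1,\varphi_j)\lesssim h^d\sup|g|,
$$

and the same holds for $a$. So $\mathbf A_n-\mathbf A$ has bounded absolute row sums, and its operator norm for $\|\cdot\|_{\infty,\nu}$ is $O(1)$. By Lemma A.3(i) and Cauchy–Schwarz over $z$, its operator norm for $\|\cdot\|_{2,\nu}$ is $O(\zeta)$.

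Moreover, $a_n(w,\varphi_j)=a_n(r,\varphi_j)-\lambda c_{z_0}M_n(1,\varphi_j)$. By (A.2) and (A.11), $\|\mathbf A_nw\|_{\infty,\nu}\lesssim h^p$.

*Step 3: splitting $\mathbf K$.* The matrix $\mathbf M$ has eigenvalues $\asymp1$, and $M_{jk}=0$ for $|j-k|\ge q$. A Neumann series shows that the entries of $\mathbf M^{-1}$ decay exponentially in $|j-k|$, as in Demko et al. (1984). Since $\nu_j/\nu_k\le(1+|j-k|)^{d+2}$, the matrix $\mathbf M^{-1}$ is bounded in both weighted norms.

Write $\mathbf K=\mathbf K_1+\mathbf K_2$, where $\mathbf K_1$ is formed with $\min(f_2,C_1\delta^{-d})$ in place of $f_2$. The row and column sums of $\mathbf K_2$ are at most $\int(F-C_1)_+$. For a large constant $C_1$, the matrix

$$
\mathbf H=\{1-(1-\lambda)/T\}\mathbf M-(1-\lambda)\mathbf K_2
$$

therefore has an inverse that is bounded in both norms. The entries of $\mathbf K_1$ are $O(L^{-d})$, so Cauchy–Schwarz gives $\|\mathbf K_1w\|_{\infty,\nu}\lesssim\|w\|_{2,\nu}$.

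*Step 4: a finite iteration.* We have $w=y+\Gamma w$, where

$$
y=\mathbf H^{-1}\{\mathbf A_nw+(1-\lambda)\mathbf K_1w\},\qquad \Gamma=\mathbf H^{-1}(\mathbf A-\mathbf A_n).
$$

By the previous steps, $\|y\|_{\infty,\nu}\lesssim h^p$, and $\Gamma$ has norm $O(1)$ for $\|\cdot\|_{\infty,\nu}$ and $O(\zeta)$ for $\|\cdot\|_{2,\nu}$. Iterate the fixed number $k_0=\lceil3d/(2\eta)\rceil$ of times. Using $\|\cdot\|_{\infty,\nu}\le L^{d/2}\|\cdot\|_{2,\nu}$, we obtain

$$
\|w\|_{\infty,\nu}\le\sum_{k<k_0}\|\Gamma^ky\|_{\infty,\nu}+L^{d/2}\|\Gamma^{k_0}w\|_{2,\nu}\lesssim(1+N^{d/2}\zeta^{k_0})h^p\lesssim h^p .
$$

As $\nu_j\asymp1$ on $J(x_0)$, (A.1) gives $|\nabla s(x_0)|\lesssim h^{p-1}$.

If $\delta\ge c_1$, then $\nu_j\asymp1$ for all $j$, so $\sup|s-c_{z_0}|\lesssim h^p$. The normal equation $\lambda M_n(s-r,1)=a_n(s-r,1)=0$ then gives $|c_{z_0}|\lesssim h^p$.

All of these arguments are deterministic on $\mathcal E_n$. The last assertion therefore follows from that of Lemma A.3. ∎

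### A.3. Proofs of the theorems

For a linear functional $\ell$ on $G$,

$$
\operatorname{Var}\{\ell(\widehat m)\mid\mathbf X\}=\frac{\sigma_v^2}{nT}\sup_{s\in G\setminus\{0\}}\frac{\ell(s)^2}{a_n(s,s)}. \tag{A.12}
$$

Replacing $a_n$ by $a$ gives the corresponding quantity in (4). On $\mathcal E_n$, the ratio of the two is $1+O(\zeta)$, uniformly in $\ell$.

**Proof of Theorem 2.1.** Let $\ell(s)=e^\top\nabla s(x)$, with $e$ a unit vector and $x\in I_z$. By (A.1) and Lemma A.2,

$$
\ell(s)^2\lesssim h^{-2}L^d\kappa^{-1}[s]_z^2\lesssim\kappa^{-1}h^{-d-2}a(s,s).
$$

Conversely, some spline with bounded coefficients, vanishing outside $J(x)$, equals $y\mapsto e^\top(y-x)/h$ on the cell of $x$. For this spline, $\ell(s)=1/h$ and $a(s,s)\lesssim\kappa h^d$. With (A.12), this proves (i). Part (ii) follows from (A.2), (A.3) and Lemma A.7. ∎

**Proof of Theorem 2.2.** For $\ell\ne0$, define $g\in G$ by $a_n(g,\cdot)=\ell$, and let $\mathbf g_i=(g(X_{it}))_{t\le T}$. Then

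$$
\ell(\widehat m)-E\{\ell(\widehat m)\mid\mathbf X\}=\frac{\sigma_v^2}{nT}\sum_i\mathbf g_i^\top\mathbf V^{-1}\boldsymbol\varepsilon_i. \tag{A.13}
$$

Given $\mathbf X$, the terms are independent. The share of the $i$th term in the variance equals the share of unit $i$ in $a_n(g,g)$, which is $O(N^{-\eta})$ by Lemma A.3(iii). Assumption (A3) now gives Lindeberg's condition. Take $\ell(s)=e^\top\Phi_n^{-1/2}(x)\nabla s(x)$ and apply the Cramér–Wold device. The change of centering follows from Theorem 2.1. ∎

**Proof of Theorem 2.3.** Here $\kappa\asymp1$ and $\mathcal Z$ has bounded size. Lemma A.2 and the overlap of neighboring boxes give

$$
a(s,s)\asymp\lambda\bar s^2+\int(s-\bar s)^2,\qquad \bar s=\int s.
$$

Since $s(x)^2\lesssim\bar s^2+h^{-d}\int(s-\bar s)^2$, the supremum in (A.12) for $\ell(s)=s(x)$ is $\lesssim\lambda^{-1}+h^{-d}$. The choices $s=1$ and $s=\sum_{J(x)}\varphi_j$ give the matching lower bound. Multiplying by $\sigma_v^2/(nT)$ yields the stated order. The bias is bounded by (A.2), (A.3) and Lemma A.7, and normality follows from (A.13) as before. ∎

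**Proof of Theorem 2.4.** Part (i) follows from Theorem 2.1 and Chebyshev's inequality.

For (ii), take a smooth, compactly supported $g$ with $\nabla g(0)\ne0$. Compare $m_0=0$ with $m_1=bh_*^pg\{(\cdot-x)/h_*\}$, which lies in $\mathcal H$ for a small constant $b$. By (A2)(a), the Kullback–Leibler divergence between the two laws is

$$
\frac{nT}{2\sigma_v^2}a(m_1,m_1)\lesssim\frac{nT}{\sigma_v^2}\,b^2h_*^{2p+d}\{\lambda+\min(1,\delta^2/h_*^2)\}=b^2 .
$$

For small $b$, Pinsker's inequality bounds their total variation distance by $1/2$. Any test between them then has an error probability of at least $1/4$. The two gradients at $x$ differ by $bh_*^{p-1}|\nabla g(0)|$, which proves the claim. ∎

**Proof of Theorem 2.5.** Define $g\in G$ by $M_n(g,s)=e^\top\nabla s(x)$ for all $s\in G$. The argument for Theorem 2.1(i) gives $M_n(g,g)\asymp h^{-d-2}$. By (2), the OLS variance is

$$
(nT)^{-1}\{\sigma_v^2D_n(g,g)+T\sigma_b^2(M_n-D_n)(g,g)\}.
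$$

By (A.1) and Lemma A.3(ii), $D_n(g,g)\le C\vartheta M_n(g,g)\le M_n(g,g)/2$ when $c_2$ is small. The OLS variance is therefore $\asymp\sigma_b^2/(nh^{d+2})$. Its ratio to $\omega_n^2$ is $\asymp\kappa/\lambda=1+(1+T\sigma_u^2/\sigma_v^2)\delta^2/h^2$, which has the stated order. ∎

**Proof of Theorem 2.6.** By Lemma A.3(iii), each $T\times T$ diagonal block of the OLS hat matrix has norm $O(N^{-\eta})$. Hence, on $\mathcal E_n$,

$$
E\{M_n(\widetilde m-m,\widetilde m-m)\mid\mathbf X\}\lesssim h^{2p}+N^{-\eta}\operatorname{tr}(\mathbf V)/T\lesssim N^{-\eta}.
$$

By the triangle inequality, $\widehat\sigma_v$ and $\widehat\sigma_b$ differ by $O_p(N^{-\eta/2})$ from their versions computed with the true errors. The squares of those versions are averages of $n$ independent, uniformly integrable variables with means $\sigma_v^2$ and $\sigma_b^2$. Both estimators are therefore consistent.

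It follows that $\widehat\Sigma_n=\{1+o_p(1)\}\Sigma_n$ and that $\widehat\theta:=\widehat\lambda/\lambda\to_p1$, where $\widehat\lambda=\widehat\sigma_v^2/(T\widehat\sigma_b^2)$. Since $\lambda$ is bounded away from one, Lemma A.7 applies to the weight $\widehat\lambda$ with probability tending to one. This bounds the part of the estimation error that comes from $m$.

For the noise, let $\overline{\mathbf P}=\mathbf I_n\otimes\mathbf P$ and define

$$
\mathbf W=\mathbf B^\top(\mathbf I-\overline{\mathbf P})\mathbf B,\quad \mathbf C=\lambda\mathbf B^\top\overline{\mathbf P}\mathbf B,\quad \xi_W=\mathbf B^\top(\mathbf I-\overline{\mathbf P})\boldsymbol\varepsilon,\quad \xi_C=\lambda\mathbf B^\top\overline{\mathbf P}\boldsymbol\varepsilon.
$$

Given $\mathbf X$, the last two vectors are uncorrelated, with covariances $\sigma_v^2\mathbf W$ and $\sigma_v^2\mathbf C$. Put $\mathbf G_\theta=\mathbf W+\theta\mathbf C$ and view $\ell$ as a vector. With weight $\theta\lambda$, the noise term and its derivative are

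$$
\begin{aligned}
S(\theta)&=\ell^\top\mathbf G_\theta^{-1}(\xi_W+\theta\xi_C),\\
S'(\theta)&=\ell^\top\mathbf G_\theta^{-1}\{\xi_C-\mathbf C\mathbf G_\theta^{-1}(\xi_W+\theta\xi_C)\}.
\end{aligned}
$$

For $\theta\in[1/2,2]$, we have $\mathbf C\le2\mathbf G_\theta$, $\mathbf W+\theta^2\mathbf C\le2\mathbf G_\theta$ and $\mathbf G_1\le2\mathbf G_\theta$. Hence $\operatorname{Var}\{S'(\theta)\mid\mathbf X\}\lesssim\operatorname{Var}\{S(1)\mid\mathbf X\}$. When $\widehat\theta\in[1/2,2]$,

$$
|S(\widehat\theta)-S(1)|^2\le|\widehat\theta-1|\int_{1/2}^2S'(\theta)^2\,d\theta. \tag{A.14}
$$

The right side is $o_p[\operatorname{Var}\{S(1)\mid\mathbf X\}]$. Both claims follow from the normal limit of (A.13) and Slutsky's theorem. ∎

The last proof uses two published results on Gaussian approximation.

**Lemma A.8** (Chernozhukov et al., 2017, Proposition 2.1 and Lemma A.1). *Let $U_1,\dots,U_n$ be independent centered vectors in $\mathbb R^k$, $k\ge3$, with $n^{-1}\sum_iEU_{ij}^2=1$ for all $j$. Suppose that, for some $B\ge1$, $E\exp(|U_{ij}|/B)\le2$ and $n^{-1}\sum_iE|U_{ij}|^{2+a}\le B^a$ for $a=1,2$. Let $U^*$ be centered Gaussian with the covariance of $n^{-1/2}\sum_iU_i$. The probabilities that $U^*$ and $n^{-1/2}\sum_iU_i$ fall in any given rectangle differ by at most $C\{B^2\log^7(kn)/n\}^{1/6}$. Moreover, $\max_j|U_j^*|$ falls in any interval of length $y$ with probability at most $Cy(\log k)^{1/2}$.*

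**Proof of Theorem 2.7.** Some cell contains at least $Th^d$ of a unit's observations, so $\tau\ge Th^d$, and (A4) gives $n\gtrsim N^\eta$. The contrasts now have bounded fourth moments. The preceding proof therefore gives

$$
\widehat\theta=1+O_p(N^{-\eta/2}),\qquad \widehat\Sigma_n=\{1+O_p(N^{-\eta/2})\}\Sigma_n.
$$

Write $S(\theta,x)$ for $S(\theta)$ with $\ell(s)=\partial_ls(x)$, and let $\sigma(x)\asymp\omega_n$ be the conditional standard deviation of $S(1,x)$. Both $S(1,x)/\omega_n$ and $S'(\theta,x)/\omega_n$ are weighted sums of independent standardized contrasts, with bounded sums of squared weights. Their conditional subexponential norms are therefore bounded. On each cell they are polynomials of fixed degree in $x$, so their suprema are at most a constant times maxima over $O(N^d)$ points. These suprema have conditional second moments $O(\log^2N)$. By (A.14), Lemma A.7 and the condition on $h$,

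$$
\sup_{x\in\mathcal X_n}\frac{|\partial_l\widehat m^F(x)-\partial_lm(x)|}{\mathrm{se}(x)}=\sup_{x\in\mathcal X_n}\frac{|S(1,x)|}{\sigma(x)}+o_p\{(\log N)^{-1/2}\}. \tag{A.15}
$$

Given the data, $\widehat\Sigma_n^{-1/2}\mathbf Z$ has the same law as $\Sigma_n^{-1/2}(\Sigma_n^{1/2}\widehat\Sigma_n^{-1}\Sigma_n^{1/2})^{1/2}\mathbf Z$. The latter differs from $\Sigma_n^{-1/2}\mathbf Z$ by a Gaussian vector with covariance at most $O_p(N^{-\eta})\Sigma_n^{-1}$. By the same maximal bound, the simulated supremum satisfies (A.15) with $S(1,x)$ replaced by $S^*(x)=\partial_l\mathcal B(x)^\top\Sigma_n^{-1/2}\mathbf Z$. Given $\mathbf X$, the processes $S^*$ and $S(1,\cdot)$ have the same covariance.

On a cell, a polynomial of fixed degree has Lipschitz constant at most $C/h$ times its supremum. Applying this to $S(1,\cdot)$, $S^*$ and $\sigma^2$, we may replace $\mathcal X_n$ by an $h^2$-net of its intersection with each cell, at a cost $O_p(h\log N)$. The net has $O(N^{2d})$ points.

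By the bound on variance shares after (A.13), Lemma A.8 applies on this net, given $\mathbf X$, with $B=Cn^{1/2}N^{-\eta/2}$. Its error is $O\{(N^{-\eta}\log^7N)^{1/6}\}=o(1)$, and its last assertion absorbs all shifts of order $o_p\{(\log N)^{-1/2}\}$.

Let $H_n$ be the continuous distribution function, given $\mathbf X$, of the maximum of $|S^*|/\sigma$ over the net. We have shown that the distribution function of the left side of (A.15) given $\mathbf X$, and that of the simulated supremum given the data, are both uniformly within $o_p(1)$ of $H_n$. Hence $H_n(\widehat c_\alpha)\to_p1-\alpha$, and the coverage probability tends to $1-\alpha$. ∎
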